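# A Sharp Convergence Test at λ = −1 for One-Step One-Shot Flux Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the one-step one-shot iteration to converge, its design preconditioner $H_*$ must exceed one half of the projected Hessian $H(-1)$. This condition, due to Griewank, ignores complex eigenvalues and is in general not sufficient. We determine how far it is from sufficient on the linear problem class underlying his experiment. There the state equation is symmetric positive definite, the solver is a convergent symmetric splitting, and the objective is the squared flux misfit at the controlled nodes plus a Tikhonov term with Hessian $\sigma I$.

Let $\chi$ be the condition number of $2H_*-\sigma I$. If $\chi\le 17+12\sqrt2$, the iteration converges whenever
$$2H_*-\sigma I\ \succ\ \frac{(1+\sqrt\chi)^2}{4\sqrt\chi}\,\big(H(-1)-\sigma I\big),$$
however slow the solver may be. The factor lies between 1 and 2 and is best possible. For every larger $\chi$, no finite factor suffices. As consequences we obtain a sharp step range for the preconditioner $H(-1)$ itself and, on the linear part of Griewank's test problem, convergence of full steps with a retardation that is bounded independently of the mesh.

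**Keywords:** One-shot optimization, Projected Hessian, Boundary control, Numerical range, Kantorovich constant

## 1 Introduction

Consider the minimization of $f(y,u)$ over states $y\in\mathbb R^n$ and designs $u\in\mathbb R^m$ subject to $y=G(y,u)$. The map $G$ is one step of a solver whose Jacobian $G_y$ has spectral radius $\rho<1$. With a row vector $\bar y$ of multipliers and $N\equiv\bar y\,G+f$, the one-step one-shot iteration reads
$$y_{k+1}=G(y_k,u_k),\qquad \bar y_{k+1}=N_y(y_k,\bar y_k,u_k),\qquad u_{k+1}=u_k-H_*^{-1}N_u(y_k,\bar y_k,u_k)^T. \tag{1}$$
The preconditioner $H_*$ is always real, symmetric and positive definite. We denote by $\hat J$ the Jacobian of (1) at a stationary point and say that (1) *converges* if the spectral radius $\operatorname{spr}\hat J$ is less than 1.

Writing $x=(y,u)$, Griewank [8] introduced the projected Hessians
$$H(\lambda)\equiv[Z(\lambda)^T,I]\,N_{xx}\,[Z(\lambda)^T,I]^T,\qquad Z(\lambda)\equiv(\lambda I-G_y)^{-1}G_u ,$$
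among which $H(1)$ is the reduced Hessian. The block elimination in [8, Proposition 2] shows that a number $\lambda$ outside the spectrum of $G_y$ is an eigenvalue of $\hat J$ exactly when
$$M(\lambda)\equiv(\lambda-1)H_*+H(\lambda) \tag{2}$$
is singular. On $(-\infty,-1]$ this matrix is real symmetric, and far to the left it is negative definite. Convergence therefore requires
$$2H_*\succ H(-1). \tag{3}$$
This led Griewank to try $H_*=H(-1)$. On a boundary control problem full steps converged with this choice, whereas they diverged with $H(1)$.

The success cannot be explained by (3) alone. For $G=u$ and $f=y^2/2$ the same choice gives the eigenvalue equation $\lambda^3-\lambda^2+1=0$. One root lies in $(-1,0)$ and the product of the roots is $-1$, so the iteration diverges, although the problem is convex and the solver exact. We therefore ask: *what in the boundary control problem allows the single point $\lambda=-1$ to speak for the whole unit circle, and to what extent does it do so?*

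### Collocated Problems

The relevant feature is that the flux is observed at the same nodes where the values are prescribed. Let
$$A=\begin{bmatrix}A_{yy}&A_{yu}\\A_{uy}&A_{uu}\end{bmatrix}\qquad\text{and}\qquad P\in\mathbb R^{n\times n}$$
be real symmetric positive definite, where the subscripts on $A$ label blocks. We call the problem *collocated* if $\rho<1$ and, for some $\sigma\ge0$,
$$\begin{aligned}G(y,u)&=y-P\,(A_{yy}y+A_{yu}u-b),\\ f(y,u)&=\tfrac12\|A_{uy}y+A_{uu}u-d\|^2+\tfrac\sigma2\|u-u_{\rm ref}\|^2 .\end{aligned} \tag{4}$$
One may think of $A$ as a stiffness matrix, of $u$ as Dirichlet data, and of $d$ as a desired flux or reaction force. The matrix $P$ may represent Jacobi's method, symmetric Gauss–Seidel, or a symmetric multigrid cycle. A weight $W\succ0$ in the misfit, paired with $W^{-1}$ in the Tikhonov term, is removed by substituting $u=W^{1/2}\tilde u$.

For this class we prove in Section 3 that (3) is sufficient up to an explicit factor of at most 2, provided $2H_*-\sigma I$ has condition number at most $17+12\sqrt2\approx33.97$. Neither $\rho$ nor the dimensions enter. Section 4 shows that both the factor and the threshold are exact. Sections 5 and 6 apply the result to $H(-1)$ and bound the convergence rate.

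### Related Concepts

The sufficient conditions we know of cover wider or different problem classes, but they shorten the design step as the solver slows down. Hamdi and Griewank [9] and Gauger et al. [7] enforce descent on a doubly augmented Lagrangian with a preconditioner that grows as $\rho\to1$. Bosse, Lehmann and Griewank [4] bound the spectral radius of cycles with repeated state and adjoint steps. For linear inverse problems, Bonazzoli, Haddar and Vu [2, 3] control all complex eigenvalues. Their conditions are exact for a scalar state, and their general one-step bound on the step length scales like $(1-\|G_y\|)^4$. A recent single-loop bilevel analysis [12] likewise uses steps that shrink polynomially with the conditioning of the inner problem. The examples of Bock et al. [1] show that in general contraction of the solver says little about the one-step method. We have not found a convergence theorem for $H(-1)$.

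Several ideas below come from elsewhere. That collocation can reduce stability to a test at one frequency is the principle of negative imaginary systems, due to Lanzon and Petersen [10]. For $m=1$ our result is of that kind. For $m>1$ the required sign property is lost, because $H(\lambda)$ involves the *square* of a matrix that has it. Proposition 2 is an elementary estimate for sectorial matrices in the spirit of Crouzeix and Delyon [5]. The Kantorovich constant is known to be the price of squaring an inequality between positive matrices [6]. Combining quadratic constraints with frequency dependent weights is the method of Megretski and Rantzer [11].

## 2 Projected Hessians of Collocated Problems

For (4) we have $Z(\lambda)=-(A_{yy}+(\lambda-1)P^{-1})^{-1}A_{yu}$. Hence
$$H(\lambda)=D(\lambda)^2+\sigma I\qquad\text{with}\qquad D(\lambda)\equiv A_{uu}+A_{uy}Z(\lambda)=D(\lambda)^T .$$
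The matrix $D(1)\succ0$ is a Schur complement of $A$, the discrete Dirichlet-to-Neumann map.

Let $a_j\in[-\rho,\rho]$ be the eigenvalues of $G_y$. Diagonalizing $I-P^{1/2}A_{yy}P^{1/2}$ gives real vectors $e_j$ such that
$$D(\lambda)=A_{uu}-\sum_j\frac{e_je_j^T}{\lambda-a_j}. \tag{5}$$
With $W_j\equiv2e_je_j^T/(1-a_j^2)$ this becomes
$$D(\lambda)=D(1)+\sum_j\frac{(1+a_j)(\lambda-1)}{2(\lambda-a_j)}\,W_j,\qquad D(-1)=D(1)+\sum_jW_j . \tag{6}$$

Conversely, any real data $D(1)\succ0$, $W_j\succeq0$, $|a_j|<1$ in (6) come from a collocated problem. Split the $W_j$ into terms of rank one, and take $P=I$, $A_{yy}=\operatorname{diag}(1-a_j)$, $A_{uy}=[e_1,\dots,e_n]$ and $A_{uu}=D(\infty)$. Then $A\succ0$, because $A_{yy}$ and its Schur complement $D(1)$ are positive definite.

### Phase and Gain

We also need the other Schur complement, $\tilde A\equiv A_{yy}-A_{yu}A_{uu}^{-1}A_{uy}$, which governs the state equation with prescribed flux. Since $0\prec\tilde A\preceq A_{yy}$, the eigenvalues $\tilde a_j$ of $I-P\tilde A$ lie in $[-\rho,1)$. Put
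$$\bar\rho\equiv\max\{\rho,\ \max\nolimits_j\tilde a_j\}<1 .$$
A superscript $*$ denotes the conjugate transpose.

**Proposition 1.** *For a collocated problem let $|\lambda|\ge r>\bar\rho$ and $\operatorname{Im}\lambda\ge0$, and let $K\succeq D(-r)$ be real symmetric. Then $D=D(\lambda)$ satisfies, for all $\xi\in\mathbb C^m$,*
$$\operatorname{Im}\xi^*D\xi\ \ge\ 0,\qquad \operatorname{Re}\xi^*D\xi\ \ge\ (D\xi)^*K^{-1}(D\xi). \tag{7}$$

**Proof.** The first inequality follows from (5), as does $D(-r)\succeq A_{uu}\succ0$. The Woodbury formula gives real vectors $\tilde e_j$ with
$$D(\lambda)^{-1}=A_{uu}^{-1}+A_{uu}^{-1}A_{uy}\big(\tilde A+(\lambda-1)P^{-1}\big)^{-1}A_{yu}A_{uu}^{-1}=A_{uu}^{-1}+\sum_j\frac{\tilde e_j\tilde e_j^T}{\lambda-\tilde a_j}.$$
The function $1/(\lambda-\tilde a_j)$ maps the region $|\lambda|\ge r$ into a disc whose leftmost point is the image of $-r$. So the Hermitian part of $D^{-1}$ is at least $D(-r)^{-1}\succeq K^{-1}$. Testing this with the vector $D\xi$ yields the second inequality. ∎

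## 3 Sufficient Convergence Condition on $H_*$

By (7) the numerical range of $D$ lies in the closed first quadrant. For $m=1$ it follows that $D^2$ lies in the closed upper half plane, so $M(\lambda)$ cannot vanish when $\operatorname{Im}\lambda>0$. For matrices $D=D_1+iD_2$ the imaginary part of the square is $D_1D_2+D_2D_1$, which may be indefinite. The following weaker statement survives.

**Proposition 2.** *Let the numerical range of $D\in\mathbb C^{m\times m}$ lie in the closed first quadrant, and let $\operatorname{Im}z_0<0$. Let $Y$ be a normal matrix all of whose eigenvalues $z$ satisfy*
$$|z-z_0|^2<-4\,|z_0|\operatorname{Im}z . \tag{8}$$
*Then $D^2-Y$ is nonsingular.*

**Proof.** If the Hermitian part of a matrix $X$ is at least $\epsilon I\succ0$, then $\|(2\epsilon I-X)\xi\|\le\|X\xi\|$ for all $\xi$. That is, $X^{-1}$ lies within distance $1/(2\epsilon)$ of $I/(2\epsilon)$.

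Write $z_0=\beta^2$ with $\beta=\beta_1-i\beta_2$ and $\beta_1,\beta_2>0$. Apply the observation to $X=D+\beta I$ with $\epsilon=\beta_1$, and to $X=-i(D-\beta I)$ with $\epsilon=\beta_2$. Since
$$2\beta(D^2-z_0I)^{-1}=(D-\beta I)^{-1}-(D+\beta I)^{-1},$$
the triangle inequality gives
$$\Big\|2\beta(D^2-z_0I)^{-1}+\frac{i\beta}{2\beta_1\beta_2}I\Big\|\le\frac{\beta_1+\beta_2}{2\beta_1\beta_2}.$$
We divide by $i\beta/(2\beta_1\beta_2)$ and use $z_0-\bar z_0=-4i\beta_1\beta_2$ to obtain
$$\big\|(D^2-\bar z_0I)(D^2-z_0I)^{-1}\big\|^2\le1+\frac{|\operatorname{Im}z_0|}{|z_0|}.$$
If $D^2v=Yv$, it follows that
$$\|(Y-\bar z_0I)v\|^2\le\Big(1+\frac{|\operatorname{Im}z_0|}{|z_0|}\Big)\|(Y-z_0I)v\|^2 .$$
But $|z-\bar z_0|^2=|z-z_0|^2+4\operatorname{Im}z\operatorname{Im}z_0$. So (8) gives the opposite, strict inequality for each nonzero component of $v$ in an orthonormal eigenbasis of $Y$. Hence $v=0$. ∎

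### The Convergence Test

Define
$$B\equiv2H_*-\sigma I,\qquad \Gamma(\chi)\equiv\frac{(1+\sqrt\chi)^2}{4\sqrt\chi}\quad\text{for }\chi\ge1 .$$
The necessary condition (3) now reads $B\succ D(-1)^2$. The function $\Gamma$ increases from $\Gamma(1)=1$ and reaches 2 at $\chi=17+12\sqrt2$. The following is our main result.

**Proposition 3.** *For a collocated problem suppose that $B$ is positive definite with spectral condition number $\chi\le17+12\sqrt2$. If*
$$B\succ\Gamma(\chi)\,D(-1)^2 , \tag{9}$$
*then (1) converges.*

**Proof.** We first show that $M(\lambda)$ is nonsingular on the unit circle. Since $M(1)=H(1)\succ0$ and $M(-1)=D(-1)^2-B\prec0$, and by conjugation, it suffices to consider $\lambda=e^{i\omega}$ with $0<\omega<\pi$.

*Normalization.* Put
$$\gamma=1/\Gamma(\chi),\qquad K=(\gamma B)^{1/2},\qquad \tau=\cot(\omega/2)>0,\qquad t=\gamma\tau\sigma\ge0 .$$
The matrix square root is monotone, so (9) gives $K\succeq D(-1)$. Thus (7) holds for $D=D(\lambda)$. Let $c=p+iq$ be the root of $c^2=\gamma(1+i\tau)$ with $p>q>0$, so that
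$$p^2-q^2=\gamma,\qquad 2pq=\gamma\tau .$$
From $M(\lambda)=D^2+\frac{\lambda-1}2B+\frac{\lambda+1}2\sigma I$ and $2/(1-\lambda)=1+i\tau$ we get
$$c^2M(\lambda)=c^2D^2-(K^2-itI). \tag{10}$$
Dividing $D$ and $K$ by a positive constant, and $t$ by its square, affects neither (7) nor the singularity of the right side of (10). We may therefore assume that every eigenvalue $k$ of $K$ lies in $[\chi^{-1/4},\chi^{1/4}]$. Then $C\equiv(k+k^{-1})/2$ and $S\equiv(k-k^{-1})/2$ satisfy
$$\gamma C^2\le1,\qquad S^2=C^2-1\le1 . \tag{11}$$

*The case $t\tau\ge1$.* We use Proposition 2 with $Y=c^{-2}(K^2-itI)$ and $z_0=c^{-2}(1-it)$. Condition (8) becomes
$$4k^2S^2<4\,(\tau k^2+t)\sqrt{\frac{1+t^2}{1+\tau^2}} .$$
It holds because $S^2\le1$, $t>0$ and $\tau^2(1+t^2)\ge1+\tau^2$.

*The case $t\tau<1$.* Suppose that $c^2D^2v=(K^2-itI)v$. Set
$$w=cDv,\qquad \xi_\pm=c\,(w\pm v),\qquad \eta_\pm=D\xi_\pm=(K^2-itI)v\pm w .$$
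By (7), every $\theta$ in the closed first quadrant satisfies
$$(\operatorname{Re}\theta)\,\eta_\pm^*K^{-1}\eta_\pm-\operatorname{Re}\big(\theta\,\eta_\pm^*\xi_\pm\big)\le0 .$$
We choose $\theta_\pm=c\pm q(i-1)$, that is, $\theta_+=p-q+2iq$ and $\theta_-=p+q$, and average the two inequalities. In an orthonormal eigenbasis of $K$ the result is
$$\sum_j\Big(U_j|w_j|^2+V_j|v_j|^2-\operatorname{Re}(X_j\bar w_jv_j)\Big)\le0 . \tag{12}$$
Dropping the index and writing $s=p+q$ and $L=\bar c^{\,2}+2q/k$, the coefficients are
$$U=\frac pk+qs,\qquad V=\frac{p(k^4+t^2)}k+qsk^2+q(p-q)t,\qquad X=c^2+L\,(k^2-it).$$

We claim that each summand in (12) is a positive definite form. As $U>0$, we must show that
$$4UV-|X|^2=\Delta_0+\Delta_1t+\Delta_2t^2$$
is positive. At $t=0$ we have $X=2k(\gamma C+q-2ipqS)$ and $UV=k^2(p^2+2Cpqs+q^2s^2)$. Using $ps-\gamma=qs$, we find
$$\begin{aligned}\Delta_0&=4k^2\big[\gamma(1-\gamma C^2)+q^2(2Cs+s^2-4p^2S^2)\big],\\ \Delta_1&=4Uq(p-q)-2\operatorname{Im}(L\bar c^{\,2})=4Uq(p-q)+4\gamma\tau(\gamma+q/k),\\ \Delta_2&=4Up/k-|L|^2=\gamma\,(4/k^2-\gamma)+4q^2s/k-\gamma^2\tau^2 .\end{aligned}$$

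Since $s(p-q)=\gamma$, we have $p-q<\sqrt\gamma<s$, and so $4p^2=s^2+2\gamma+(p-q)^2\le s^2+3\gamma$. By (11), $S^2\le C^2/2$ and $\gamma C^2\le\sqrt\gamma\,C$. Therefore
$$2Cs+s^2-4p^2S^2\ \ge\ 2\sqrt\gamma\,C-3\gamma S^2\ \ge\ \tfrac12\sqrt\gamma\,C>0,$$
which proves $\Delta_0>0$. Clearly $\Delta_1\ge4\gamma^2\tau$. Moreover $\Delta_2\ge-\gamma^2\tau^2$, because $\gamma k^2\le4\gamma C^2\le4$. Hence
$$\Delta_1t+\Delta_2t^2\ge\gamma^2t\tau\,(4-t\tau)\ge0 .$$
The claim follows, and (12) forces $v=0$.

*Continuation.* We have shown that $\hat J$ has no eigenvalue on the unit circle. The same holds when $B$ is replaced by $\ell B$ with $\ell\ge1$, since the hypotheses are preserved. So the number of eigenvalues outside the circle does not depend on $\ell$.

As $\ell\to\infty$ we have $H_*^{-1}\to0$, and each eigenvalue of $\hat J$ approaches the spectrum of $G_y$ or the point 1. In the latter case a unit null vector $v$ of $M(\lambda)$ gives
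$$1-\lambda=v^*H(\lambda)v\,/\,v^*H_*v .$$
Since $H(\lambda)\to H(1)\succ0$, this number is nonzero, and its modulus and argument both tend to zero. Thus $|\lambda|<1$ for large $\ell$. ∎

Taking $\chi=1$ we see that *on collocated problems, condition (3) is necessary and sufficient whenever $H_*$ is a multiple of the identity.* Plain gradient steps of length $\alpha>0$ therefore converge exactly when $\alpha\,\|H(-1)\|<2$. This is the classical rule for steepest descent, with $H(-1)$ in place of the Hessian.

### Repeated Steps

The outlook of [8] suggests performing the state and adjoint steps at least twice. Consider a cycle of $\ell$ state steps, then $\ell$ adjoint steps, then one design step, each using the newest values. Eliminating the state and the adjoint from the eigenvalue equation again gives (2), now with
$$\lambda(\lambda I-G_y^\ell)^{-1}(I-G_y^\ell)Z(1)$$
in place of $Z(\lambda)$. This replaces $D$ by
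$$D_\ell(\lambda)=D(1)+\sum_j\frac{a_j^\ell\,(\lambda-1)}{\lambda-a_j^\ell}\,\frac{e_je_j^T}{1-a_j}.$$
For even $\ell$ this function has the form (6), so it belongs to some collocated problem. Proposition 3 thus holds for the cycle, with $D_\ell(-1)$ in (9). As $\ell$ grows through the even numbers, $D_\ell(-1)$ decreases to $D(1)$.

## 4 Sharpness of the Factor and the Threshold

The restriction on $\chi$ might look like an artifact of the proof, to be removed at the cost of a larger factor. In fact the best factor jumps from 2 to infinity there.

**Proposition 4.** *Let $\chi\ge1$, $\sigma\ge0$ and $g>0$. Suppose that $g<\Gamma(\chi)$ or that $\chi>17+12\sqrt2$. Then there is a collocated problem with $m=2$ and $\operatorname{cond}(D(-1)^2)=\chi$ on which each of the choices*
$$B=g\,D(-1)^2\qquad\text{and}\qquad H_*=\tfrac g2H(-1)$$
*yields $\operatorname{spr}\hat J>1$.*

**Proof.** It suffices to treat $\sigma=0$, where the two choices coincide. Indeed, the strict inequality persists for small $\sigma>0$. Replacing $(A,P,\sigma,H_*)$ by $(\ell A,P/\ell,\ell^2\sigma,\ell^2H_*)$ only multiplies $M$ by $\ell^2$, so every $\sigma>0$ is then reached.

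Let $k=\chi^{1/4}$ and $\Gamma=\Gamma(\chi)$, and put
$$K_\pm=\frac12\begin{bmatrix}k&\pm1\\\pm1&1/k\end{bmatrix}\succeq0,\qquad K=K_++K_-=\operatorname{diag}(k,1/k).$$
We specify both examples through (6), with a small $\epsilon>0$. Both have $D(-1)=K$, so that $M(\lambda)=\frac g2(\lambda-1)K^2+D(\lambda)^2$.

*A real eigenvalue when $g<\Gamma$.* Take
$$D(1)=K_-+\epsilon K_+,\qquad W_1=(1-\epsilon)K_+,\qquad a_1=-1+\epsilon .$$
Fix $\lambda_0<-1$ with $g(1-\lambda_0)/2<\Gamma$. As $\epsilon\to0$ we have $D(\lambda_0)\to K_-$. The matrix $K_-K^{-1}$ has rank one and squared norm $(2+k^2+k^{-2})/4=\Gamma$. Hence $K^{-1}M(\lambda_0)K^{-1}$ has a positive eigenvalue for small $\epsilon$. Since $M(\lambda)\prec0$ far to the left, $M$ is singular at some $\lambda<\lambda_0$.

*A complex pair when $\Gamma>2$.* Take
$$D(1)=\epsilon^2K_-+\epsilon^3I,\qquad W_1=\epsilon K_+,\quad a_1=1-2\epsilon^3/g,\qquad W_2=K-D(1)-W_1,\quad a_2=0 .$$
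These data are admissible for small $\epsilon$. At $\lambda=1+2\epsilon^4z/g$, formula (6) gives
$$D(\lambda)=\epsilon^2(K_-+zK_+)+\mathcal O(\epsilon^3),$$
uniformly for bounded $z$. Thus $\epsilon^{-4}M(\lambda)$ tends to $zK^2+(K_-+zK_+)^2$. Since $\det(K_-+zK_+)=z$, the determinant of this limit is
$$2z^2+\frac z4\Big[2(z+1)^2+(k^2+k^{-2})(z-1)^2\Big]=z\,\big[\Gamma\,(z-1)^2+4z\big].$$
The two roots of the bracket have real part $1-2/\Gamma>0$. By Hurwitz's theorem, $\det M$ vanishes for small $\epsilon$ at a point with $\operatorname{Re}z>0$, and there $|\lambda|>1$. ∎

Up to the threshold, then, the worst case is an alternating mode of the solver. Beyond it a slow oscillation near $\lambda=1$ becomes possible, and no safety factor depending only on $\chi$ prevents it.

## 5 The Preconditioner $H(-1)$

We return to Griewank's proposal, with a step multiplier $\alpha$.

**Proposition 5.** *For a collocated problem let $\kappa\equiv\operatorname{cond}D(-1)\le3+2\sqrt2$. Then (1) converges with $H_*=H(-1)/\alpha$ whenever*
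$$0<\alpha<\frac{8\kappa}{(1+\kappa)^2}. \tag{13}$$
*If the problem satisfies*
$$A_{uu}=I\qquad\text{and}\qquad A\preceq2\operatorname{diag}(P^{-1},I), \tag{14}$$
*then $I\preceq D(-1)\preceq2I$. In that case $\kappa\le2$, and every $\alpha\in(0,16/9)$ gives convergence.*

**Proof.** Condition (13) says that $2/\alpha>\Gamma(\kappa^2)\ge1$. Hence
$$B=\frac2\alpha D(-1)^2+\Big(\frac2\alpha-1\Big)\sigma I$$
has condition number at most $\kappa^2$ and satisfies (9). So Proposition 3 applies.

Under (14) the matrix $2\operatorname{diag}(P^{-1},I)-A$ is positive semidefinite. Its leading block is definite because $\rho<1$, and the corresponding Schur complement is $2I-D(-1)$. Together with (5) this gives the bounds on $D(-1)$. ∎

By Proposition 4, the upper limit in (13) cannot be raised for any $\kappa$ in the stated range. Full steps converge on all collocated problems with $\kappa<3+2\sqrt2$. For each $\kappa>3+2\sqrt2$, every fixed multiplier fails on some collocated problem.

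The first condition in (14) fixes the norms, and it can be arranged by choosing the weight $W=A_{uu}^{-1}$. Given the first, the second holds in two common situations, on any domain and mesh:

- $A$ is diagonally dominant and the solver is Jacobi's method, plain or damped. Here $A\preceq2\operatorname{diag}(A)$.
- $G_y$ has no negative eigenvalue, as for symmetric Gauss–Seidel or an exact solver. Here $P^{-1}\succeq A_{yy}$, and $A\preceq2\operatorname{diag}(A_{yy},A_{uu})$ holds for every $A\succ0$.

### Convergence Rate

For $\kappa\le2$ there is enough room to bound the speed of the full step iteration. We have not optimized the constants.

**Proposition 6.** *For a collocated problem with $\kappa\le2$ let $H_*=H(-1)$ and $\delta\equiv\lambda_{\min}(H(1))/\lambda_{\max}(H(-1))$. Then*
$$\operatorname{spr}\hat J\ \le\ 1-\min\Big\{\frac{1-\bar\rho}{10},\ \frac\delta{40}\Big\}.$$

**Proof.** We need only consider eigenvalues with $|\lambda|\ge r\equiv1-(1-\bar\rho)/8$ and $\operatorname{Im}\lambda\ge0$. By Proposition 5 we have $|\lambda|<1$, so that $\nu\equiv1-\lambda=|\nu|e^{-i\vartheta}$ with $0\le\vartheta<\pi/2$. For $D=D(\lambda)$ there is a unit vector $v$ with
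$$(D^2+\sigma I)v=\nu H_*v . \tag{15}$$
Since $(1+a_j)/(r+a_j)\le8/7$, formula (5) gives $D(-r)\preceq K\equiv\frac87D(-1)$. So (7) holds with this $K$.

*The argument of $\nu$.* Let $\mu_0$ be the geometric mean of the extreme eigenvalues of $H_*$. As $\operatorname{cond}H_*\le4$, each eigenvalue $\mu$ of $H_*$ satisfies $(\mu-\mu_0)^2\le\mu\mu_0/2$. If $\sin^2\vartheta>1/8$, the numbers $z=\nu\mu-\sigma$ and $z_0=\nu\mu_0-\sigma$ would satisfy
$$|z-z_0|^2<4\operatorname{Im}z\operatorname{Im}z_0\le-4|z_0|\operatorname{Im}z .$$
Proposition 2 would then contradict (15). Hence $2\cos\vartheta\ge\sqrt{7/2}$.

*An upper bound on $|\nu|$.* For any vector $\zeta$ let $\eta=DK^{-1}\zeta$. Condition (7) and the Kantorovich inequality for $\operatorname{cond}K\le2$ give
$$\|\zeta\|\,\|K^{-1}\eta\|\ \ge\ \eta^*K^{-1}\eta\ \ge\ \sqrt{8/9}\;\|\eta\|\,\|K^{-1}\eta\| .$$
So $DK^{-1}$ and its transpose $K^{-1}D$ have norm at most $\sqrt{9/8}$. Therefore
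$$|v^*D^2v|\le\tfrac98\|Kv\|^2=\tfrac{72}{49}\,v^*D(-1)^2v,$$
and (15) yields $|\nu|\le72/49$. Since $\sqrt{7/2}-72/49>2/5$, we conclude that
$$1-|\lambda|\ \ge\ \tfrac12(1-|\lambda|^2)=\tfrac12|\nu|\,(2\cos\vartheta-|\nu|)\ \ge\ |\nu|/5 . \tag{16}$$

*A lower bound on $|\nu|$.* If $|\nu|\ge(1-\bar\rho)/2$, we are done by (16). Otherwise take a unit vector $\xi$, and put $y=Z(\lambda)\xi$ and $x=(y,\xi)$. The definitions of $Z$ and $D$ give
$$z\equiv\xi^*D\xi=x^*Ax-\nu\,y^*P^{-1}y .$$
The minimizing property of Schur complements gives
$$x^*Ax\ge y^*\tilde Ay\ge(1-\bar\rho)\,y^*P^{-1}y\qquad\text{and}\qquad x^*Ax\ge\lambda_{\min}(D(1)).$$
Thus $|z-x^*Ax|\le\frac12x^*Ax$, so that $|z|\ge\frac12\lambda_{\min}(D(1))$ and $|\operatorname{Im}z|\le\frac12|z|$. It follows that
$$|z\pm i\sqrt\sigma|^2\ge\tfrac12(|z|^2+\sigma)\ge\tfrac18\lambda_{\min}(H(1)).$$
The right side therefore bounds from below the squared singular values of both factors $D\pm i\sqrt\sigma I$ of $D^2+\sigma I$. Now (15) gives $|\nu|\ge\delta/8$, and (16) completes the proof. ∎

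## 6 The Model Problem

Without its Bratu term $e^y$, the test problem of [8] is Laplace's equation on the unit square. It is periodic horizontally, with fixed values on the lower edge and both the control and the observed flux on the upper edge.

We use the mesh width $h=1/m$ with $m\ge3$, the five-point stencil with entries $4$ and $-1$, a one-sided difference for the flux, and Jacobi's method $P=I/4$. After scaling the objective we are in the setting (4), and (14) holds. We may also replace $\sigma I$ by any symmetric positive semidefinite circulant, such as a periodic $H^1$ regularization.

A real Fourier transform in the horizontal direction splits the problem into collocated problems with one design variable each. The one with frequency $\varphi$ has its own weight $\sigma_\varphi\ge0$ and
$$D^{(\varphi)}(\lambda)=1-\frac{\mathcal U_{m-2}(2\lambda-\cos\varphi)}{\mathcal U_{m-1}(2\lambda-\cos\varphi)}, \tag{17}$$
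where the $\mathcal U_j$ are the Chebyshev polynomials of the second kind. We have $D^{(\varphi)}(1)\ge D^{(0)}(1)=h$ and $1\le D^{(\varphi)}(-1)\le2$, so that $\delta\ge h^2/4$ for each frequency. The eigenvalues of the second difference matrices give
$$1-\rho=\sin^2\frac{\pi h}2,\qquad 1-\bar\rho=\sin^2\frac{\pi}{4m-2}\ge\frac{h^2}4 .$$
Condition (3) and Propositions 5 and 6 now yield the following on every mesh.

1. The choice $H_*=H(-1)/\alpha$ converges exactly for $0<\alpha<2$.
2. For $\alpha=1$ we have $\operatorname{spr}\hat J\le1-h^2/160$. The retardation $(1-\rho)/(1-\operatorname{spr}\hat J)$ is thus bounded independently of $h$ and of the regularization.
3. The choice $H_*=H(1)/\alpha$ can converge only if $\alpha<2(h^2+\sigma_0)$. This bound is $\mathcal O(h^2)$ when the regularization weight of the continuous problem is fixed.

Formula (17) can be compared with the matrices printed in Figures 2 and 3 of [8], where $m=12$ and the objective is $2/h=24$ times ours. In the difference $H(-1)-H(1)$ the regularization cancels. The printed entries give a circulant with eigenvalues $32.75$ on the constant vector and $71.71$ on the alternating vector. Formula (17) gives $32.78$ and $71.70$, which agree within the rounding of those entries.

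The propositions also apply locally to some nonlinear problems. Let the state residual and the flux be the partial gradients of a $C^3$ energy with respect to $y$ and $u$. Consider a stationary point with zero misfit, at which the Hessian $A$ of the energy is positive definite and $\rho<1$. There $\bar y=0$, so $\hat J$ equals the Jacobian for the linear problem (4). Local convergence follows under the hypotheses above, and it persists under small changes of the data.

A large misfit adds curvature terms to $N_{xx}$ that we have not treated. In particular, we do not claim to explain the limit $\alpha\approx1.3$ observed in the nonlinear run of [8].

### 6.1 Summary and Outlook

On collocated problems the single matrix $H(-1)$ decides the convergence of the one-step one-shot method up to the sharp factor $\Gamma(\chi)\le2$, as long as $\chi\le17+12\sqrt2$. For scalar preconditioners it decides exactly. Beyond the threshold no factor is safe. Under the conditions (14), full steps with $H(-1)$ always converge, regardless of the speed of the solver.

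Three extensions remain open. The first concerns regularization matrices that do not commute with $D(\lambda)$. The second concerns nonsymmetric equations and solvers, for which a substitute for (7) is needed. The third is the curvature arising from a large misfit.
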